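\documentclass[journal]{IEEEtran}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uth}{\underline{\theta}}
\newcommand{\tol}{\varepsilon_{\rm tol}}

\title{Learning $Q$-functions of unstable and nonlinear systems using damped Benders cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benders cuts can be used to learn a lower bound on the optimal $Q$-function of a continuous control problem. Warrington showed that the Bellman error at finitely many states, with inputs chosen by the current policy, falls below any tolerance in finitely many iterations, provided strong duality holds and all the cuts share one Lipschitz constant. Such a constant is usually obtained from stability or from a bounded value function, and an unstable plant with limited inputs offers neither. This paper removes the Lipschitz hypothesis by averaging each steep cut with a flat earlier one, while keeping the termination test. When conic cuts are allowed, strong duality can be dropped too. Finite termination then holds for every locally Lipschitz problem with a compact input set and finite optimal cost at the chosen states, and it extends to closed-loop trajectories. Under strong convexity in the input and an interior-point condition, $M$ states need $O(M^2\varepsilon^{-2})$ expected iterations at tolerance $\varepsilon$, in any dimension. Two examples show that this order is exact, and that the undamped algorithm can run forever on a three-state linear-quadratic problem.
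\end{abstract}

\section{Introduction}

A $Q$-function measures the long-run cost of applying a given input in a given state, and is the basic object of $Q$-learning \cite{watkins}. When a model is known, it can be approximated from below by a maximum of cuts, as in dual dynamic programming (DDP, \cite{pereira}). This approach was developed for infinite-horizon value functions in \cite{gddp}, for $Q$-functions by Warrington \cite{W}, and for hybrid systems in \cite{menta}.

The main result of \cite{W}, Theorem IV.4, concerns the algorithm called Variant B. It fixes $M$ states and makes cuts at the inputs that the current policy selects there. The theorem asserts almost sure finite termination if the optimal costs at these states are finite, the input sets are compact, the dynamics are Lipschitz in the input, strong duality holds at every iteration, and all cuts are Lipschitz in the input with a common constant. The last two conditions concern the iterates. They are checked in \cite{W} only for linear-quadratic regulator (LQR) problems with $\gamma\|A\|<1$, where $\gamma$ is the discount factor and $A$ the system matrix. No iteration bound is stated.

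Later theory for DDP is quantitative, but it also rests on a uniform bound on the slopes of the cuts. Lan \cite{lan}, Ju and Lan \cite{julan}, and Lecl\`ere \cite{leclere} work on compact state sets, and either assume this bound or derive it from bounded costs-to-go. The infinite-horizon results of \cite{julan,leclere} also require discounting. Zhang and Sun \cite{zhangsun} treat non-Lipschitz value functions over a finite horizon by regularization, given penalty parameters that are assumed exact. Barros et al.~\cite{barros} obtain dimension-free bounds for finite-horizon convex problems, again with bounded subgradients. These results do not cover the infinite-horizon control of an unstable plant with saturating inputs, where a poor input can lead to a state of infinite optimal cost.

In this paper we obtain the guarantee of \cite{W} without assuming a uniform slope bound. Some change to the algorithm is unavoidable: for each value of $\gamma\|A\|>1$ we give an LQR problem on which Variant B never terminates. Our change is to average a cut that is too steep with the flattest earlier cut that is nearly active. The resulting algorithm terminates even if the undamped slopes would grow geometrically (Theorem~\ref{thm:main}). For locally Lipschitz problems with a compact input set, the only hypothesis left is finiteness of the optimal cost at the $M$ states (Corollary~\ref{cor:data}). We also prove a sharp dimension-free iteration bound, and establish convergence for a trajectory-based variant of the kind proposed in the conclusion of \cite{W}.

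The notation is fixed in Section~\ref{sec:problem}. Damped cuts are introduced in Section~\ref{sec:cuts}, and the convergence theorems follow in Section~\ref{sec:alg}. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conclusion} discusses what remains open. The Appendix derives our assumptions from the problem data.

\section{Problem statement}\label{sec:problem}

\subsection{Optimal control problem}

As in \cite{W}, let $\mathcal X\subseteq\R^{n_x}$ and $\U\subseteq\R^{n_u}$, with dynamics $f:\mathcal X\times\U\to\mathcal X$, stage cost $\ell:\mathcal X\times\U\to\R_+$, and $\gamma\in(0,1]$. The inputs admissible at $x$ form the set $\U(x):=\{u\in\U:h(x,u)\le0\}$, which we take to be empty for $x\notin\mathcal X$. The optimal cost is
\begin{align*}
V^\star(x):=\inf_{u_0,u_1,\ldots}\ &\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\\
\text{s.~t. }\ &x_{t+1}=f(x_t,u_t),\ \ u_t\in\U(x_t),\ \ x_0=x.
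\end{align*}
It may equal $+\infty$, and $\inf\emptyset=+\infty$. We write $\F:=\{x:\U(x)\ne\emptyset\}$ and $(t)_+:=\max\{t,0\}$. Norms are Euclidean.

\subsection{$Q$-functions and Bellman error}

For a function $Q$ on $\mathcal X\times\U$, let $\uQ(x):=\inf_{u\in\U(x)}Q(x,u)$, and let the policy $\pi(x;Q)$ be any minimizer. The optimal $Q$-function is $Q^\star(x,u):=\ell(x,u)+\gamma V^\star(f(x,u))$, and the principle of optimality reads $\uQ^\star=V^\star$. The Bellman error of $Q$ is
\[
\varepsilon(x,u;Q):=\ell(x,u)+\gamma\uQ(f(x,u))-Q(x,u).
\]
From now on $x_1,\ldots,x_M$ denote fixed sample states. Given $\tol>0$, the task is to find $Q\le Q^\star$ with
\begin{equation}\label{eq:goal}
0\le\varepsilon(x_m,\pi(x_m;Q);Q)\le\tol,\quad m=1,\ldots,M.
\end{equation}
All one-stage optimization problems are assumed to be solved globally and exactly, as they are in \cite{W}.

\section{Damped Benders cuts}\label{sec:cuts}

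\subsection{Representation by cuts}

A \emph{cut} is a function on $\R^{n_x}$ stored in the form
\[
g(x)=\xi+\nu^\top x-\textstyle\sum_k\rho_k\|x-p_k\|,
\]
with finitely many terms and $\rho_k\ge0$. Its \emph{slope} $s(g):=\|\nu\|+\sum_k\rho_k$ is a Lipschitz constant for $g$, and is convex as a function of the coefficients. Given cuts $g_0=0,g_1,\ldots,g_I$, put
\begin{gather*}
W_I:=\max_{i\le I}g_i,\qquad S_I:=\max_{i\le I}s(g_i),\\
q_i:=\ell+g_i\circ f,\qquad Q_I:=\max_{i\le I}q_i=\ell+W_I\circ f.
\end{gather*}
For affine cuts this is the representation of \cite{W}. The Bellman error depends only on the successor state $y=f(x,u)$:
\begin{equation}\label{eq:error}
\varepsilon(x,u;Q_I)=\gamma\uQ_I(y)-W_I(y).
\end{equation}

\subsection{Exact cuts}

At iteration $I$, a cut $\hat g$ is \emph{exact at $y$} if
\[
\hat g\le\gamma\uQ_I\ \text{ on }\R^{n_x},\qquad \hat g(y)=\gamma\uQ_I(y).
\]
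We use two constructions. The number $\gamma\uQ_I(y)$ is the value of the one-stage problem
\begin{equation}\label{eq:onestage}
\begin{aligned}
\inf_{x',u',\alpha}\ \gamma\alpha\quad\text{s.~t. }\ &x'=y,\quad h(x',u')\le0,\\
&q_i(x',u')\le\alpha,\quad i=0,\ldots,I.
\end{aligned}
\end{equation}
For fixed multipliers, its Lagrangian dual objective is an affine function $\xi+\nu^\top y$ of the parameter, and lies below $\gamma\uQ_I$ by weak duality. Optimal multipliers give the \emph{Benders cut} of \cite{W}. It is exact under strong duality, a term that here includes dual attainment.

If there is a duality gap, one can use the \emph{conic cut} of Ahmed, Cabral and da Costa \cite{ahmed},
\begin{equation}\label{eq:conic}
\hat g(x)=\inf_{x'}\big\{\gamma\uQ_I(x')+\rho\|x'-y\|\big\}-\rho\|x-y\|.
\end{equation}
This lies below $\gamma\uQ_I$ for every $\rho\ge0$. We take the first $\rho\in\{1,2,4,\ldots\}$ for which it is exact.

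\subsection{Damped update}

Fix any $\sigma>0$. At iteration $I$ we are given a point $y_I$, a cut $\hat g_I$ exact at $y_I$, and an accuracy $\delta_I>0$. The update is
\begin{subequations}\label{eq:update}
\begin{align}
\theta_I&:=\min\{1,\ (\sigma+S_I/2)/s(\hat g_I)\},\label{eq:step}\\
j&\in\arg\min_{i\le I}\big\{s(g_i):g_i(y_I)\ge W_I(y_I)-\tfrac12\theta_I\delta_I\big\},\label{eq:anchor}\\
g_{I+1}&:=\theta_I\hat g_I+(1-\theta_I)g_j,
\end{align}
\end{subequations}
where division by zero gives $+\infty$. We call $g_j$ the \emph{anchor}. Finding it takes one pass through the stored cuts. The undamped update of \cite{W} is the case $\theta_I=1$.

The step $\theta_I$ resembles the learning rate of \cite{watkins}, and convex combinations of cuts are familiar from aggregation in bundle methods and DDP \cite{kiwiel,barros}. There they serve to save memory. Here the choice \eqref{eq:anchor} serves to control slopes. The following lemmas hold for any finite or infinite sequence of updates \eqref{eq:update}.

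\begin{lem}\label{lem:valid}
For every $I$, $0\le W_I\le\gamma\uQ_I\le\gamma V^\star$ on $\R^{n_x}$. Hence $Q_I\le Q^\star$, and all Bellman errors are non-negative. The same is true for undamped updates.
\end{lem}
\begin{proof}
The case $I=0$ follows from $0\le\ell\le Q^\star$. If the claim holds for $I$, then $\hat g_I$ and $g_j$ both lie below $\gamma\uQ_I$. Therefore $W_{I+1}\le\gamma\uQ_I\le\gamma\uQ_{I+1}$. Also $W_{I+1}\le\gamma V^\star$, so $Q_{I+1}\le Q^\star$ and $\uQ_{I+1}\le V^\star$.
\end{proof}

\begin{lem}\label{lem:gain}
If $\gamma\uQ_I(y_I)-W_I(y_I)>\delta_I$, then
\[
W_{I+1}(y_I)\ge W_I(y_I)+\tfrac12\theta_I\delta_I.
\]
\end{lem}
\begin{proof}
By exactness and \eqref{eq:anchor}, $g_{I+1}(y_I)-W_I(y_I)$ is at least $\theta_I\delta_I-\frac12(1-\theta_I)\theta_I\delta_I$.
\end{proof}

From \eqref{eq:step} we have $s(g_{I+1})\le\sigma+S_I/2+s(g_j)$. So for any $b\ge0$,
\begin{equation}\label{eq:trap}
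s(g_j)\le b,\ \ S_I\le2\sigma+2b\ \ \Longrightarrow\ \ S_{I+1}\le2\sigma+2b.
\end{equation}
Slopes therefore stay bounded for as long as old cuts remain eligible as anchors. The next lemma makes this precise.

\begin{lem}\label{lem:slope}
Let $(\Phi_I)$ be a non-decreasing sequence in $[0,\bar\Phi]$, and let $\eta>0$. Suppose that for every update $I$ and every $J\le I$,
\begin{equation}\label{eq:epoch}
\Phi_I-\Phi_J<\eta\ \ \Longrightarrow\ \ W_I(y_I)-W_J(y_I)\le\tfrac12\theta_I\delta_I.
\end{equation}
Then every cut $g_i$ has slope at most $\sigma\,2^{2+\bar\Phi/\eta}$.
\end{lem}
\begin{proof}
Group the updates into epochs according to the value of $\lfloor\Phi_I/\eta\rfloor$. Epochs consist of consecutive updates, and there are at most $1+\bar\Phi/\eta$ of them. Let $I$ belong to an epoch that starts at $J$. By \eqref{eq:epoch}, a cut among $g_0,\ldots,g_J$ that attains $W_J(y_I)$ is eligible in \eqref{eq:anchor}. The anchor at iteration $I$ thus has slope at most $S_J$.

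Induction using \eqref{eq:trap} with $b=S_J$ gives $S_{I+1}\le2\sigma+2S_J$ throughout the epoch. So $S_I+2\sigma$ at most doubles in each epoch, and its initial value is $2\sigma$.
\end{proof}

Let $\mathcal N(\Y,t)$ be the least number of sets of diameter at most $t$ that cover $\Y$. The last lemma is a covering version of the volume argument in \cite{W}; compare \cite[Thm.~3.5]{leclere}.

\begin{lem}\label{lem:count}
Suppose all cuts $g_i$ have slope at most $\bar S$, the set $\Y$ is bounded, $C\ge0$ and $\eta>0$. Then at most $(1+2C/\eta)\,\mathcal N(\Y,\eta/(4\bar S))$ updates satisfy
\[
y_I\in\Y,\quad W_I(y_I)\le C,\quad W_{I+1}(y_I)\ge W_I(y_I)+\eta.
\]
\end{lem}
\begin{proof}
Take $k$ such updates whose points lie in one set of the cover, and let $y$ be the point of the last of them. Since $W_{I+1}-W_I$ is $2\bar S$-Lipschitz, each of the first $k-1$ raises the value at $y$ by at least $\eta/2$. Hence $(k-1)\eta/2\le C$.
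\end{proof}

\section{Damped Benders algorithm for $Q$-functions}\label{sec:alg}

Algorithm~\ref{alg:main}, which we call Variant C, has the same policy, sampling rule and termination test as Variant B of \cite{W}. Variant B is recovered by using Benders cuts and setting $\theta_I=1$. By Lemma~\ref{lem:valid}, the function returned satisfies $Q_I\le Q^\star$ and \eqref{eq:goal}.

We count one iteration per update. An iteration is \emph{productive} if the sample drawn fails the termination test.

\begin{algorithm}[t]
\caption{Damped $Q$-Benders algorithm (Variant C)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Given $x_1,\ldots,x_M$, $\tol>0$ and $\sigma>0$, set $g_0=0$
\FOR{$I=0,1,2,\ldots$}
\STATE $u_m\gets\pi(x_m;Q_I)$ for $m=1,\ldots,M$
\IF{$\max_m\varepsilon(x_m,u_m;Q_I)\le\tol$}
\STATE Return $Q_I$
\ENDIF
\STATE Draw $m$ uniformly from $\{1,\ldots,M\}$
\STATE $y_I\gets f(x_m,u_m)$, \ $\delta_I\gets\tol$
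\STATE Compute a cut $\hat g_I$ that is exact at $y_I$
\STATE Add the damped cut $g_{I+1}$ given by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{General dynamics and costs}

\begin{ass}\label{ass:finite}
$V_\Sigma:=\sum_{m=1}^MV^\star(x_m)$ is finite.
\end{ass}

\begin{ass}\label{ass:bounded}
The minimizers $\pi(x_m;Q_I)$ exist, and the following set of successor states is bounded:
\[
\Y:=\textstyle\bigcup_m\{f(x_m,u):u\in\U(x_m),\ \ell(x_m,u)\le V^\star(x_m)\}.
\]
\end{ass}

\begin{ass}\label{ass:growth}
There are constants $G,\Lambda\ge0$ such that at every iteration an exact cut is obtained with
\begin{equation}\label{eq:growth}
s(\hat g_I)\le G+\Lambda S_I.
\end{equation}
\end{ass}

Assumption~\ref{ass:finite} is equivalent to Assumption~1 of \cite{W}, and allows $V^\star$ to be infinite on part of $\Y$. Assumption~\ref{ass:growth} limits the growth of slopes over a single step. The factor $\Lambda$ may be arbitrarily large, and the algorithm does not use $G$ or $\Lambda$. Together with \eqref{eq:step}, it gives
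\begin{equation}\label{eq:thetamin}
\theta_I\ge\uth:=\min\{1,\ \sigma/G,\ 1/(2\Lambda)\}>0.
\end{equation}

\begin{thm}[Finite termination of Variant C]\label{thm:main}
Let Assumptions~\ref{ass:finite}--\ref{ass:growth} hold, and put $\eta:=\uth\tol/2$ and $\bar S:=\sigma\,2^{2+V_\Sigma/\eta}$. Whatever samples are drawn, all cuts $g_i$ have slope at most $\bar S$, and the number of productive iterations is at most
\begin{equation}\label{eq:N}
N:=(1+2V_\Sigma/\eta)\ \mathcal N\big(\Y,\eta/(4\bar S)\big).
\end{equation}
Variant C terminates with probability $1$, after at most $MN$ iterations in expectation.
\end{thm}
\begin{proof}
Let $\Phi_I:=\sum_m\uQ_I(x_m)$. Each term is non-decreasing in $I$, and $\Phi_I\in[0,V_\Sigma]$ by Lemma~\ref{lem:valid}. Suppose sample $m$ is drawn at iteration $I$, and let $J\le I$. The input $u_m$ minimizes $Q_I(x_m,\cdot)$ and is feasible in the minimization of $Q_J(x_m,\cdot)$. Hence
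\begin{align*}
W_I(y_I)-W_J(y_I)&=Q_I(x_m,u_m)-Q_J(x_m,u_m)\\
&\le\uQ_I(x_m)-\uQ_J(x_m)\le\Phi_I-\Phi_J.
\end{align*}
As $\eta\le\theta_I\delta_I/2$, this proves \eqref{eq:epoch}. Lemma~\ref{lem:slope} now gives the slope bound.

Next, $\ell(x_m,u_m)+W_I(y_I)=\uQ_I(x_m)\le V^\star(x_m)$, and both terms on the left are non-negative. Thus $y_I\in\Y$ and $W_I(y_I)\le V_\Sigma$. By \eqref{eq:error} and Lemma~\ref{lem:gain}, a productive iteration raises the value at $y_I$ by at least $\eta$. Lemma~\ref{lem:count} yields \eqref{eq:N}.

Finally, given the past, each iteration that takes place is productive with probability at least $1/M$. Summing over $I$ shows that the expected number of iterations is at most $M$ times the expected number of productive ones.
\end{proof}

The same proof works if $s(g)$ is redefined as the largest Lipschitz constant of the functions $g(f(x_m,\cdot))$, and compact sets $\U(x_m)$ are covered in place of $\Y$. The special case $\Lambda=0$, $\sigma\ge G$, in which no cut is damped, is then \cite[Thm.~IV.4]{W}.

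The following consequence is proved in the Appendix.

\begin{cor}\label{cor:data}
Let Assumption~\ref{ass:finite} hold. In each case below, Variant C terminates with probability $1$ for every $\gamma\in(0,1]$, $\sigma>0$ and $\tol>0$.
\begin{itemize}
\item[(a)] Assumption~\ref{ass:bounded} holds, the closure of $\Y$ lies in the interior of the convex hull of $\F$, and strong duality holds in \eqref{eq:onestage} at each iteration. Any Benders cuts may be used.
\item[(b)] The problem is of class \textbf{C-LIP}: $f$ and $\ell$ are locally Lipschitz, and $\U(x)$ is the same compact set for all $x\in\R^{n_x}$. Benders cuts are used when they are exact, and conic cuts otherwise.
\item[(c)] $f(x,u)=Ax+Bu$ with arbitrary $A$, the cost $\ell$ is convex quadratic, the sets $\U(x)=\{u:Dx+Eu\le\bar h\}$ are bounded, and $\Y\subseteq\F$. Exact affine cuts of least slope are used.
\end{itemize}
\end{cor}

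Case (a) assumes no continuity of the data, and its interior condition is automatic without state constraints. Cases (b) and (c) assume nothing about the iterates. Some feasibility condition on the successors is needed in \cite{W} as well, since the Bellman error is infinite when $y\notin\F$.

\subsection{Convexity in the input}

The general bound \eqref{eq:N} is exponential in $1/\tol$. Convexity in the input removes this dependence, because it provides a flat anchor at every iteration.

\begin{ass}\label{ass:convex}
All cuts $\hat g_I$ are affine, and there are constants $\mu,L_f,r,\bar V>0$ such that for each $m$:
\begin{itemize}
\item[(i)] $\U(x_m)$ is convex, $\ell(x_m,\cdot)$ is $\mu$-strongly convex on it, and $f(x_m,\cdot)$ is affine and $L_f$-Lipschitz.
\item[(ii)] For some $\hat u_m\in\U(x_m)$, we have $\ell(x_m,\hat u_m)+\gamma V^\star(y)\le\bar V$ whenever $\|y-f(x_m,\hat u_m)\|\le r$.
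\end{itemize}
\end{ass}

Part (ii) concerns one successor of each sample, which the algorithm need not know or visit. The Appendix verifies the assumption for input-constrained LQR problems with any stabilizable pair $(A,B)$.

\begin{thm}[Dimension-free iteration bound]\label{thm:rate}
Let Assumptions~\ref{ass:finite}--\ref{ass:convex} hold, and put $\eta:=\uth\tol/2$ and $L:=2L_f(\sigma+\bar V/r)$. The expected number of iterations of Variant C is at most
\begin{equation}\label{eq:rate}
MV_\Sigma\,\max\Big\{\frac2\eta,\ \frac{32L^2}{\mu\eta^2}\Big\}.
\end{equation}
Since $V_\Sigma\le M\bar V$, this is $O(M^2\tol^{-2})$ for $\tol\le1$, with a constant depending only on $\sigma,G,\Lambda,\mu,L_f,r$ and $\bar V$.
\end{thm}
\begin{proof}
Let sample $m$ be drawn at iteration $I$, and call $i$ active if $g_i(y_I)=W_I(y_I)$. Some active $i$ satisfies
\[
q_i(x_m,\hat u_m)\ge q_i(x_m,u_m)=\uQ_I(x_m)\ge0.
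\]
Otherwise, by convexity, a short step from $u_m$ towards $\hat u_m$ would take every $q_i(x_m,\cdot)$ strictly below $\uQ_I(x_m)$, which is impossible.

The maximum of this affine $g_i$ over the ball in Assumption~\ref{ass:convex}(ii) exceeds its value at the centre by $r\,s(g_i)$. Since $g_i\le\gamma V^\star$, we get $q_i(x_m,\hat u_m)+r\,s(g_i)\le\bar V$. The anchor therefore has slope at most $\bar V/r$. By \eqref{eq:trap}, $S_I\le2\sigma+2\bar V/r$ for all $I$, so $(Q_{I+1}-Q_I)(x_m,\cdot)$ is $2L$-Lipschitz.

We now use the null-step estimate of bundle methods \cite{du}. Let the iteration be productive, let $u\in\U(x_m)$, and put $t:=\|u-u_m\|$. The function $Q_I(x_m,\cdot)$ is $\mu$-strongly convex with minimizer $u_m$. With Lemma~\ref{lem:gain} this gives
\[
Q_{I+1}(x_m,u)\ge\uQ_I(x_m)+\tfrac12\mu t^2+(\eta-2Lt)_+.
\]
Treating $t\le\eta/(4L)$ and $t>\eta/(4L)$ separately, we obtain
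\begin{equation}\label{eq:increase}
\uQ_{I+1}(x_m)-\uQ_I(x_m)\ge\min\Big\{\frac\eta2,\ \frac{\mu\eta^2}{32L^2}\Big\}.
\end{equation}
These increases sum to at most $V_\Sigma$, which bounds the number of productive iterations. The factor $M$ arises as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Policy-driven $x$ and $u$}

Condition \eqref{eq:goal} alone does not make $\uQ_I(x_m)$ close to $V^\star(x_m)$. To obtain this we follow the policy for $T\ge1$ steps.

\emph{Variant D} keeps a guess $\vartheta$ of the smallest step, initially $1$, and uses the thresholds
\[
\varepsilon_t:=(\gamma\vartheta/8)^{T-1-t}\,\tol,\qquad t=0,\ldots,T-1.
\]
At iteration $I$ it simulates, from each $z_0=x_m$, the trajectory $v_t=\pi(z_t;Q_I)$, $z_{t+1}=f(z_t,v_t)$, and records $e_t:=\varepsilon(z_t,v_t;Q_I)$ for $t<T$. The sample fails if $e_t>\varepsilon_t$ for some $t$. Let $\tau$ be the first such $t$, or $T-1$ if there is none.

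The algorithm stops when no sample fails. Otherwise it draws $m$ uniformly and applies \eqref{eq:update} with that sample's $y_I=z_{\tau+1}$ and $\delta_I=\varepsilon_\tau$. If this update would have $\theta_I<\vartheta$, it instead halves $\vartheta$ and restarts from $W_0=0$.

Let $V_T^\star(x)$ denote the optimal cost of the first $T$ stages, with no terminal cost.

\begin{thm}[Finite termination of Variant D]\label{thm:traj}
For a problem of class \textbf{C-LIP} satisfying Assumption~\ref{ass:finite}, with cuts as in Corollary~\ref{cor:data}(b), Variant D terminates with probability $1$. On termination, all Bellman errors $e_t$ along the $M$ trajectories lie in $[0,\tol]$, and each trajectory satisfies
\begin{equation}\label{eq:sandwich}
\begin{aligned}
V_T^\star(x_m)\le\sum_{t<T}\gamma^t\ell(z_t,v_t)&\le\uQ_I(x_m)+\tol\\[-2mm]
&\le V^\star(x_m)+\tol.
\end{aligned}
\end{equation}
The returned value $\uQ_I(x_m)$ tends to $V^\star(x_m)$ as $T\to\infty$ and $\tol\to0$.
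\end{thm}
\begin{proof}
All points $y_I$ lie in the bounded set $\Y_T$ of states reachable from the samples in at most $T$ steps. Proposition~\ref{prop:growth}, applied to $\Y_T$, gives \eqref{eq:growth} and \eqref{eq:thetamin} with constants independent of $\vartheta$. No restart occurs once $\vartheta\le\uth$, so the number of restarts is bounded.

Consider one run between restarts. All its updates have $\theta_I\ge\vartheta$. For the trajectory used at iteration $I$, put $c:=\sum_{t\le\tau}\gamma^t\ell(z_t,v_t)$ and $\Delta:=\sum_{t<\tau}\gamma^te_t$. By construction,
\begin{align*}
\uQ_I(z_t)&=\ell(z_t,v_t)+W_I(z_{t+1}),\\
W_I(z_{t+1})&=\gamma\uQ_I(z_{t+1})-e_t.
\end{align*}
Telescoping, as in \cite{efroni,leclere}, gives
\begin{equation}\label{eq:tele}
c+\gamma^\tau W_I(y_I)=\uQ_I(x_m)+\Delta.
\end{equation}
For $J\le I$ we have $\uQ_J(z_t)\le\ell(z_t,v_t)+W_J(z_{t+1})$ and $W_J\le\gamma\uQ_J$. Along the same trajectory these give $c+\gamma^\tau W_J(y_I)\ge\uQ_J(x_m)$. Subtracting, with $\Phi_I$ as in Theorem~\ref{thm:main},
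\[
W_I(y_I)-W_J(y_I)\le\gamma^{-\tau}(\Phi_I-\Phi_J)+\gamma^{-\tau}\Delta.
\]
Since $e_t\le\varepsilon_t$ for $t<\tau$,
\[
\gamma^{-\tau}\Delta\le\varepsilon_\tau\textstyle\sum_{k\ge1}(\vartheta/8)^k\le\vartheta\varepsilon_\tau/4.
\]
Also $\gamma^{-\tau}\varepsilon_0\le\varepsilon_\tau$. So \eqref{eq:epoch} holds with $\eta:=\vartheta\varepsilon_0/4$, and Lemma~\ref{lem:slope} bounds the slopes in this run.

By \eqref{eq:tele}, $W_I(y_I)\le\gamma^{1-T}(V_\Sigma+\tol)$. By Lemma~\ref{lem:gain}, productive updates gain at least $\eta$. Lemma~\ref{lem:count} bounds their number, and termination follows as in Theorem~\ref{thm:main}.

At termination $\tau=T-1$ and $\Delta\le\tol$ for every sample, so \eqref{eq:tele} and Lemma~\ref{lem:valid} give \eqref{eq:sandwich}. It remains to check that the non-decreasing sequence $V_T^\star(x_m)\le V^\star(x_m)$ tends to $V^\star(x_m)$. By compactness, optimal $T$-stage input sequences have a subsequence that converges at every time index. By continuity, every partial cost of the limiting sequence is at most $\lim_TV_T^\star(x_m)$. Hence so is $V^\star(x_m)$.
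\end{proof}

\subsection{Undamped cuts}

Two improvements of \cite[Thm.~IV.4]{W} hold for Variant B itself.

\begin{prop}\label{prop:undamped}
Let Assumptions~\ref{ass:finite} and \ref{ass:bounded} hold for Variant B, with strong duality at every iteration.
\begin{itemize}
\item[(a)] If $\Y$ lies in the convex hull of finitely many states of finite optimal cost, Variant B terminates with probability~$1$.
\item[(b)] If Assumption~\ref{ass:convex}(i) holds and every $q_i(x_m,\cdot)$ is $L$-Lipschitz, its expected number of iterations is at most \eqref{eq:rate} with $\eta=\tol$.
\end{itemize}
\end{prop}
\begin{proof}
(a) In an infinite run, $W_\infty:=\sup_IW_I\le\gamma V^\star$ is convex, lower semicontinuous, and finite on a polytope containing $\Y$. A convex function is upper semicontinuous relative to any polytope on which it is finite \cite[Thm.~10.2]{rock}. So $W_\infty$ is continuous there, and $W_I$ converges uniformly by Dini's theorem. A productive iteration raises $W_I(y_I)$ by more than $\tol$, so only finitely many occur. Since each iteration is productive with conditional probability at least $1/M$, infinite runs have probability zero.

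(b) The derivation of \eqref{eq:increase} applies with gain $\eta=\tol$.
\end{proof}

\section{Analytical examples}\label{sec:examples}

The iterates in both examples can be computed in closed form. The first shows that the Lipschitz hypothesis cannot simply be deleted from \cite[Thm.~IV.4]{W}. The second shows that the order of \eqref{eq:rate} is exact.

\subsubsection*{Unstable system}

Take any $\gamma\in(0,1]$ and $a>1/\gamma$. Let $x=(p,z,w)\in\R^3$, $|u|\le1$, and
\begin{align*}
f(x,u)&=(ap+u,\ w+u,\ 0),\\
\ell(x,u)&=\tfrac12(p-z)^2+\tfrac12Ru^2,\quad R:=\gamma\min\{\gamma,\gamma a-1\}.
\end{align*}
The system matrix has norm and spectral radius $a$. Put $\bar p:=1/(a-1)$ and $c:=2a\bar p+1$. We use the single sample
\[
x_1=\big((\bar p+\tfrac12)/a,\ 0,\ \bar p+\tfrac12-c\big).
\]

\begin{thm}[Non-termination of Variant B]\label{thm:fail}
In this problem $V^\star(x_1)<\infty$, and strong duality holds at every iteration. For every choice of optimal multipliers, Variant B has
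\[
\varepsilon(x_1,\pi(x_1;Q_I);Q_I)>\gamma R\quad\text{for all }I\ge0,
\]
so it never terminates if $\tol\le\gamma R$. Variant C terminates in $O(\tol^{-2})$ iterations.
\end{thm}
\begin{proof}
Note that $a\bar p=\bar p+1$, so $x_1$ has $0<p<\bar p$. The feedback $u=-\min\{1,ap\}$ multiplies $\bar p-p$ by $a$ while it is saturated, and then sets $p=0$. It brings $x_1$ to the origin in finite time, so $V^\star(x_1)<\infty$. The feedback $u=-ap$ is stabilizing. The claim for Variant C thus follows from Proposition~\ref{prop:lqr} and Theorem~\ref{thm:rate}. Problem \eqref{eq:onestage} is convex and satisfies Slater's condition, which gives strong duality.

\emph{Auxiliary functions.} Let $\beta_1:=\frac12$, and $\beta_t:=\frac12-R/(2\gamma^2c)\in(0,\frac12)$ for $t\ge2$. For $I\ge1$ define
\[
\phi_I(d):=c\sum_{t=1}^{I-1}\gamma^t(a^td-\beta_t).
\]
Then $\phi_1=0$. For $I\ge2$ we have $\gamma\phi_I'\ge\gamma^2ac>R$ and
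\begin{equation}\label{eq:phirec}
\phi_{I+1}(d)=\phi_2(d)+\tfrac12R+\gamma\phi_I(ad).
\end{equation}
Put $d_1:=\frac12$, and for $I\ge2$ let $d_I$ be the root of $\phi_I$:
\[
d_I=\frac{\sum_{t=1}^{I-1}\gamma^t\beta_t}{\sum_{t=1}^{I-1}(\gamma a)^t}\in\Big(0,\frac1{2a}\Big].
\]
The terms $a^td_I-\beta_t$ increase with $t$, and their weighted sum over $t<I$ is zero. So all partial sums $\phi_i(d_I)$, $i\le I$, are non-positive. As $0\le\phi_i'\le\phi_I'$, it follows that
\begin{equation}\label{eq:phimax}
\max_{1\le i\le I}\phi_i=(\phi_I)_+.
\end{equation}
The last term of the sum is non-negative, so $\beta_I\le\beta_{I-1}\le a^{I-1}d_I$. The numerator of $d_I$ is at least $\gamma/2$, and its denominator is at most $(\gamma a)^I/(\gamma a-1)$. Using $c(a-1)>2a$, we obtain
\begin{equation}\label{eq:phigap}
\begin{aligned}
\phi_{I+1}(d_I)&=c\gamma^I(a^Id_I-\beta_I)\\
&\ge c\gamma(a-1)(\gamma a)^{I-1}d_I>\gamma(\gamma a-1)\ge R.
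\end{aligned}
\end{equation}
Similarly, $\phi_2(d_1)=\gamma c(a-1)/2>1\ge R$.

\emph{The iterates.} All successors lie in the plane $\mathcal P=\{w=0\}$, so only the restrictions of the cuts to $\mathcal P$ affect $Q_I$. Write $d:=p-\bar p$ and $\lambda(x):=c(p-z)-c^2/2$. The state $f(x_1,u)$ has $d=\frac12+u$ and $p-z=c$. Thus $\lambda$ is the tangent of $\frac12(p-z)^2$ there, whatever the input.

We claim that $g_i=\gamma\lambda+\gamma\phi_i(d)$ on $\mathcal P$ for all $i\ge1$. At $I=0$ we have $\uQ_0=\frac12(p-z)^2$. Hence $g_1=\gamma\lambda$, and the Bellman error is $\gamma c^2/2>\gamma R$.

Suppose the claim holds for $1\le i\le I$. By \eqref{eq:phimax}, the policy at $x_1$ minimizes $\frac12Ru^2+\gamma(\phi_I(\frac12+u))_+$. The unique minimizer is $u=d_I-\frac12$. This is clear for $I=1$. For $I\ge2$, this input is negative and lies at the kink, and $\gamma\phi_I'>R$. So $y_I$ has $d=d_I$, and $W_I(y_I)=\gamma c^2/2$.

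For $x\in\mathcal P$, the state $f(x,u)$ has $d$-coordinate $ad+1+u$, and $\gamma\lambda(f(x,u))=\phi_2(d)$. Therefore $\uQ_I(x)-\frac12(p-z)^2$ equals
\[
\min_{|u|\le1}\Big\{\tfrac12Ru^2+\big(\phi_2(d)+\gamma(\phi_I(ad+1+u))_+\big)_+\Big\}.
\]
For $d$ near $d_I$ this minimum is $\phi_{I+1}(d)$. If $I=1$, it is attained at $u=0$. If $I\ge2$, the inner positive part can be dropped because $ad+1+u\ge ad>d_I$. The outer one can be dropped because its argument is at least $\phi_{I+1}(d)-R/2>0$, by \eqref{eq:phirec} and \eqref{eq:phigap}. The objective then increases in $u$, so the minimizer is $u=-1$, and \eqref{eq:phirec} gives the value.

Thus $\gamma\uQ_I$ restricted to $\mathcal P$ is differentiable at $y_I$, with tangent $\gamma\lambda+\gamma\phi_{I+1}$. Every exact affine cut agrees with this tangent on $\mathcal P$, which completes the induction. By \eqref{eq:error}, the Bellman error is $\gamma\phi_{I+1}(d_I)>\gamma R$.
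\end{proof}

For $\gamma=1$ and $a=2$ we get $R=1$ and $x_1=(\frac34,0,-\frac72)$. The Bellman errors of Variant B are $12.5,\,2.5,\,3,\,4,\ldots$. For $I\ge2$ they equal $(2I-\frac32)\,2^I/(2^I-2)-2$, which tends to infinity.

\subsubsection*{High-dimensional systems}

The next construction embeds in a control problem the classical device of a maximum function that reveals one coordinate at a time \cite[\S3.2.1]{nesterov}.

\begin{thm}[Matching lower bound]\label{thm:lower}
For every $M\ge1$ and $\tol\in(0,1]$ there is a problem satisfying Assumptions~\ref{ass:finite}--\ref{ass:convex}, with $G=2$, $\Lambda=0$, $\mu=L_f=r=1$ and $\bar V=7$, on which Variant B, and Variant C with $\sigma\ge2$, take $M^2\lceil\tol^{-2}\rceil$ iterations in expectation. The functions $q_i(x_m,\cdot)$ are $2$-Lipschitz.
\end{thm}
\begin{proof}
Write $\epsilon:=\tol$, $K:=\lceil\epsilon^{-2}\rceil$ and $n:=MK+1$. Let $\gamma=1$, $x=(\kappa,w,z)\in\R\times\R\times\R^n$, and $u\in\R^n$ with $\|u\|\le1$. With $\Pi$ the cyclic shift $(\Pi z)_j=z_{j+1}$, set
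\begin{align*}
f(x,u)&=(0,\ \max\{w,z_1\},\ \Pi z+\kappa u),\\
\ell(x,u)&=\tfrac12\|u\|^2+\tfrac12\kappa^2+(z_1-w)_+.
\end{align*}
Define $b^m\in\R^n$ by $b^m_{(m-1)K+i+1}=2\epsilon+2\epsilon^2i\le4$ for $0\le i<K$, with all other entries equal to $-1$. The samples are $x_m=(1,0,\Pi^{-1}b^m)$, so that $f(x_m,u)=(0,0,b^m+u)$.

Let $\psi_k(x):=\max\{0,z_1-w,\ldots,z_k-w\}$. Under zero inputs the terms $(z_1-w)_+$ telescope, so $V^\star\le\frac12\kappa^2+\psi_n$. This gives Assumption~\ref{ass:finite}, and Assumption~\ref{ass:convex}(ii) with $\hat u_m=0$. Assumptions~\ref{ass:bounded} and \ref{ass:convex}(i) are immediate.

Suppose $W_I=\psi_k$ with $k<n$, as holds initially with $k=0$. The cut $z_j-w$ corresponds to the function
\[
q(x,u)=\tfrac12\|u\|^2+\tfrac12\kappa^2+\kappa u_j+z_{j+1}-w\ \ge\ z_{j+1}-w,
\]
and $q_0\ge\psi_1$. These inequalities and the input $u=0$ give
\[
\psi_{k+1}\le\uQ_I\le\psi_{k+1}+\tfrac12\kappa^2.
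\]
At a state with $\kappa=0$, the exact affine cuts are therefore the convex combinations of the active pieces of $\psi_{k+1}$. Each piece lies below a single $q_i$ everywhere, so strong duality holds in \eqref{eq:onestage}. The slopes are at most $\sqrt2$. Hence no cut is damped, and the stated values of $G$, $\Lambda$ and the Lipschitz constant hold.

The policy at $x_m$ minimizes $\frac12\|u\|^2+\alpha$ subject to $\alpha\ge0$ and $\alpha\ge b^m_j+u_j$ for $j\le k$. In the solution, $\alpha$ is the least non-negative number with
\[
\textstyle\sum_{j\le k}(b_j^m-\alpha)_+\le1,
\]
while $u_j=-(b_j^m-\alpha)_+$ for $j\le k$ and $u_j=0$ for $j>k$. This input satisfies $\|u\|\le1$. Its Bellman error is $(b^m_{k+1}-\alpha)_+$.

Let $k=(m-1)K+i$ with $1\le m\le M$ and $0\le i<K$. For this $m$,
\[
\sum_{j\le k}(b^m_j-2\epsilon^2i)_+\le\int_0^{1/\epsilon}(2\epsilon-2\epsilon^2t)\,dt=1.
\]
So $\alpha\le2\epsilon^2i$, and the error at $x_m$ is at least $2\epsilon$. If $m$ is drawn, $z_{k+1}-w$ is the only active piece, and $W_{I+1}=\psi_{k+1}$. If any other sample is drawn, that piece equals $-1$ and is inactive, so $W_{I+1}=W_I$.

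Each increment of $k$ thus takes $M$ iterations in expectation. The algorithm stops precisely at $k=MK$, when all errors vanish.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Policy-driven Benders learning of $Q$-functions can fail on unstable systems, and damping the cuts restores finite termination. Old cuts remain usable as anchors until the lower bounds at the sample states have risen by a fixed amount, and this can happen only finitely often. The uniform slope bound assumed in earlier work thereby becomes a consequence of the algorithm.

The general bound \eqref{eq:N} is exponential in $1/\tol$, and we do not know whether this is necessary. Theorem~\ref{thm:lower} concerns Variants B and C only, so other cut rules might be faster. In nonconvex problems each iteration requires global one-stage solves, and allowing inexact ones would be useful in practice.

\appendices
\section{Verification of the assumptions}

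The estimates below are one-step versions of standard arguments for bounding the slopes of cuts \cite{glp,ahmed}.

\begin{prop}\label{prop:growth}
Let Assumption~\ref{ass:finite} hold, and let $\Y$ be any non-empty bounded set. The following statements hold for all $y\in\Y$ and all iterates $W_I$, with $G$ and $\Lambda$ depending only on the problem data and $\Y$.
\begin{itemize}
\item[(a)] If the closure of $\Y$ lies in the interior of $\operatorname{conv}\F$, every affine cut exact at $y$ satisfies \eqref{eq:growth}.
\item[(b)] Let $\mathcal Z:=\{(x,u):\operatorname{dist}(x,\Y)\le1,\ u\in\U(x)\}$. Suppose that $\Y\subseteq\F$, that $\mathcal Z$ is bounded, that $f$ and $\ell$ are Lipschitz on $\mathcal Z$, and that for some $H$,
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(u,\U(y))\le H\|x-y\|\quad\forall(x,u)\in\mathcal Z,\ y\in\Y.
\end{equation}
Then the search over $\rho$ in \eqref{eq:conic} yields an exact cut satisfying \eqref{eq:growth}.
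\item[(c)] If in case (b) $\uQ_I$ is convex, some affine cut is exact at $y$ and satisfies \eqref{eq:growth}.
\end{itemize}
\end{prop}
\begin{proof}
The function $W_I$ is $S_I$-Lipschitz, and $W_I(x_1)\le V^\star(x_1)$ by Lemma~\ref{lem:valid}. So for any $u\in\U(x)$,
\begin{equation}\label{eq:upper}
\uQ_I(x)\le\ell(x,u)+V^\star(x_1)+S_I\|f(x,u)-x_1\|.
\end{equation}

(a) For some $r>0$, the closed $r$-neighbourhood of $\Y$ is a compact subset of the interior of $\operatorname{conv}\F$. It is covered by finitely many simplices in $\operatorname{conv}\F$, and hence lies in the convex hull of finitely many points of $\F$. Fix an admissible input at each of them. By \eqref{eq:upper}, an exact affine cut $\hat g$ is at most $C(1+S_I)$ at these points, for a constant $C$. The same bound then holds on the ball of radius $r$ about $y$. Since $\hat g(y)\ge0$, we get $r\,s(\hat g)\le C(1+S_I)$.

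(b) By \eqref{eq:upper}, $\uQ_I\le C(1+S_I)$ on $\Y$ for a constant $C$. Increase $C$ so that it is also a Lipschitz constant of $f$ and $\ell$ on $\mathcal Z$, and put $\bar\rho:=C(1+H)(1+S_I)$. We claim that
\begin{equation}\label{eq:calm}
\uQ_I(y)\le\uQ_I(x)+\bar\rho\|x-y\|\quad\forall x\in\R^{n_x}.
\end{equation}
If $\|x-y\|>1$, this follows from $\uQ_I(x)\ge0$. Otherwise, note that $Q_I$ is $C(1+S_I)$-Lipschitz on $\mathcal Z$. By \eqref{eq:hoffman}, $\uQ_I(y)\le Q_I(x,u)+\bar\rho\|x-y\|$ for each $u\in\U(x)$, and taking the infimum proves the claim. So \eqref{eq:conic} is exact for all $\rho\ge\bar\rho$, and the search stops with $\rho\le1+2\bar\rho$.

(c) By \eqref{eq:calm}, $y$ minimizes $\uQ_I+\bar\rho\|\cdot-y\|$. The second term is finite everywhere, so the subdifferential of the sum is the sum of the subdifferentials \cite[Thm.~23.8]{rock}. Hence $\uQ_I$ has a subgradient at $y$ of norm at most $\bar\rho$.
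\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
We check the assumptions of Theorem~\ref{thm:main}. Recall that $y_I\in\Y$ follows from Lemma~\ref{lem:valid} alone. Case (a) then follows from Proposition~\ref{prop:growth}(a). In the other two cases, Assumption~\ref{ass:bounded} holds by compactness and continuity.

In case (b) we have $\F=\R^{n_x}$, and \eqref{eq:hoffman} holds with $H=0$. Parts (a) and (b) of Proposition~\ref{prop:growth} cover the two types of cut.

For case (c), Hoffman's lemma \cite{hoffman} provides $H_E$ such that $\operatorname{dist}(u,\{v:Ev\le b\})\le H_E\|(Eu-b)_+\|$ whenever that polyhedron is non-empty. This gives \eqref{eq:hoffman} with $H=H_E\|D\|$, and with it the boundedness of $\mathcal Z$. As long as the cuts are affine, $Q_I$ is jointly convex and so $\uQ_I$ is convex. Proposition~\ref{prop:growth}(c) therefore applies at every iteration.
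\end{proof}

\begin{prop}\label{prop:lqr}
Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and $\ell(x,u)=\frac12x^\top Px+\frac12u^\top Ru$ with $P\succeq0$, $R\succ0$. Let $\U(x)$ be the same closed convex set for all $x\in\R^{n_x}$, with the origin in its interior. Suppose each $x_m$ can be steered asymptotically to the origin. Then Assumptions~\ref{ass:finite}--\ref{ass:convex} hold for any choice of exact affine cuts, with
\[
G=\gamma\sup_{y\in\Y}\|Py\|,\qquad\Lambda=\gamma\|A\|.
\]
If $\gamma=1$ and $P\succ0$, the steering condition follows from Assumption~\ref{ass:finite}.
\end{prop}
\begin{proof}
A stabilizing linear feedback is admissible, and has bounded cost, on a small invariant ellipsoid about the origin. Take a non-empty finite sequence of admissible inputs that brings $x_m$ into the interior of this ellipsoid, and let $\hat u_m$ be its first element. By continuity, the remaining inputs bring a whole ball about $f(x_m,\hat u_m)$ into the ellipsoid at bounded cost. This proves Assumptions~\ref{ass:finite} and \ref{ass:convex}(ii). Assumptions~\ref{ass:bounded} and \ref{ass:convex}(i) follow from $R\succ0$.

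For affine cuts, $\uQ_I$ is finite and convex, so exact affine cuts exist. Moreover, $\uQ_I(x)-\frac12x^\top Px$ is an infimum of $\|A\|S_I$-Lipschitz functions of $x$. Every subgradient of $\uQ_I$ at $y$ thus has norm at most $\|Py\|+\|A\|S_I$, which is \eqref{eq:growth}.

Finally, if $\gamma=1$ and $P\succ0$, every trajectory of finite cost tends to the origin.
\end{proof}

\end{document}
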